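# Tractable Hierarchical Control of Language Models by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be steered towards syntactically valid output by computing, under a hidden Markov model, the probability that the text generated so far will be completed validly. Scribner, Vergari and Belle (2026) showed that this takes polynomial time when validity is defined by a deterministic pushdown automaton, and hence for every $LR(k)$ grammar. We give a shorter proof. It looks only at the first move of the automaton, and one induction both constructs the cache and proves it correct. It needs no decomposition of runs and no conversion of the automaton to a grammar. It covers arbitrary $\epsilon$-transitions, including infinite loops.

## 1 Introduction

Code and data produced by a language model are useful only if they parse. Many formats have $LR(k)$ grammars and can be checked by a deterministic pushdown automaton (DPDA). To steer generation, one needs the probability that the automaton will accept after the remaining tokens. This depends on the whole stack, and exponentially many stacks can occur.

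Scribner, Vergari and Belle (2026), cited below as SVB, compute this probability from a cache indexed by single stack symbols. They cut each run where it first exposes the second symbol of the stack. They then show that the first piece does not depend on the lower stack, and sum over the time and states at the cut.

The proof here makes no cut. It maintains one matrix per stack symbol, with the invariant that putting that symbol on *any* stack multiplies the stack's generating function by that matrix, up to a given precision. Reading one token improves the precision by one. The induction is equations (1)–(4) below.

## 2 Prior work

Let $\alpha$ be a constraint on a sequence $x_{1:n}$. Zhang et al. (2023) distill the language model into a hidden Markov model (HMM), whose probabilities we write as $p$. They draw the next token $a$ with probability proportional to

$$p(\alpha\mid x_{1:t}a)\cdot p_{\rm LM}(a\mid x_{1:t}),$$

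where a prefix of HMM probability zero has weight zero. If $p(\alpha)>0$ and $p_{\rm LM}$ has full support, the output satisfies $\alpha$. Indeed, $p(\alpha\mid x_{1:t})$ is an average of the numbers $p(\alpha\mid x_{1:t}a)$, so some token always has positive weight, and at $t=n$ a positive value means that $\alpha$ holds.

The task is therefore to compute $p(\alpha\mid x_{1:t})$. Zhang et al. (2024) do this for deterministic finite automata, and SVB do it for DPDAs.

## 3 Deterministic pushdown automata

A DPDA $A=(Q,\Sigma,\Gamma,q_0,\gamma_0,\delta)$ has states $Q$, tokens $\Sigma$, stack symbols $\Gamma$ and rules $\delta$. A configuration $qW$ consists of a state $q$ and a stack $W\in\Gamma^*$, with its top on the left. A rule

$$qv\xrightarrow{a}rV\qquad(v\in\Gamma,\ V\in\Gamma^*,\ a\in\Sigma\cup\{\epsilon\})$$

reads $a$ and takes any configuration $qvW$ to $rVW$. We call a pair $qv\in Q\times\Gamma$ a *head*. Determinism means that each head is of one of three kinds:

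- A **pop** has exactly one rule, of the form $qv\xrightarrow{\epsilon}r$.
- A **link** has exactly one rule, of the form $qv\xrightarrow{\epsilon}rwU$ with $w\in\Gamma$. It *points to* the head $rw$.
- A **reader** has no $\epsilon$-rule and at most one rule for each token. It may have no rules.

Write $qW\overset{x}{\Rightarrow}r$ if some sequence of moves from $qW$ reads the word $x$ and ends in state $r$ with an empty stack. Given $qW$ and $x$, there is at most one such $r$. The automaton accepts $x$ if $q_0\gamma_0\overset{x}{\Rightarrow}r$ for some $r$.

Let $h\ge1$ bound $|V|$ over all rules. We assume that every stack symbol occurs in a rule, so $|\Gamma|\le(h+1)|\delta|$.

## 4 Ordering the $\epsilon$-transitions

An $\epsilon$-rule consumes no token, so induction on the number of tokens does not by itself give an order of evaluation. This also applies to equations 2 and 5 of SVB. To obtain an order, apply these two steps for as long as possible:

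**(a)** If a link $qv\xrightarrow{\epsilon}rwU$ points to a pop $rw\xrightarrow{\epsilon}s$, replace its rule by $qv\xrightarrow{\epsilon}sU$.

**(b)** If a link lies on a cycle of links, delete its rule.

Neither step changes the relation $\Rightarrow$. Step (a) merges two moves, the second of which is forced. A run that uses the rule deleted in (b) follows the cycle forever and never empties its stack.

Each step preserves determinism and shortens or deletes a rule, so there are at most $(h+1)|\delta|$ steps. Afterwards no link points to a pop and the links form no cycle. We can therefore list the heads so that

> $(\ast)$ every link points to an earlier head, which is a reader or a link.

From now on $A$ has this form.

## 5 Exact inference over deterministic pushdown automata

Let $\alpha$ be the event that $A$ accepts $x_{1:n}$, where $n\ge 1$. Let $Z$ be the set of hidden states of the HMM.

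**Theorem.** *For every DPDA, every HMM and every prefix $x_{1:t}$ of positive probability with $0\le t\le n$, the probability $p(\alpha\mid x_{1:t})$ can be computed exactly in time polynomial in $n$ and the sizes of the DPDA and the HMM. More precisely:*

1. *One cache of $O(n|Q|^2|Z|^2|\Gamma|)$ numbers serves all prefixes.*
2. *The cache can be built in $O(n^2|Q|^2|Z|^3h|\delta|)$ operations.*
3. *Given the configuration reached by the prefix, with stack height at most $H$ (where $H\ge1$), a query takes $O(n^2|Q|^2|Z|^2H)$ operations.*

These counts charge unit cost for arithmetic. Appendix B bounds the stack height and, for rational parameters, the bit lengths.

### 5.1 Fully factorized model

Suppose first that the tokens are independent, and that token $a$ has probability $m_a$. For a word $x=a_1\cdots a_k$, put $m_x=m_{a_1}\cdots m_{a_k}$, with $m_\epsilon=1$. We never commute two weights, so equations (1)–(5) hold for weights $m_a$ in any ring.

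Let $y$ be a formal variable that commutes with the weights. For each stack $W$, define a $Q\times Q$ matrix of power series by

$$F(W)_{qr}=\sum_{x\,:\;qW\overset{x}{\Rightarrow}r}y^{|x|}\,m_x .$$

Let $e_q$ be the unit row vector of state $q$. Grouping words by the first move, which is unique by determinism, gives

$$F(\epsilon)=I,\qquad e_qF(vW)=\sum_{qv\xrightarrow{a}rV}y^{|a|}\,m_a\,e_rF(VW).\tag{1}$$

The sum is over the rules with head $qv$.

**The invariant.** For $u=0,1,2,\dots$ we construct $Q\times Q$ matrices $X_v$ of polynomials in $y$ such that

$$F(vW)\equiv X_v\,F(W)\pmod{y^u}\qquad\text{for all }v\in\Gamma\text{ and all }W\in\Gamma^*.\tag{2}$$

For $u=0$ the condition is vacuous, and we take $X_v=0$.

Suppose that (2) holds for $u$. For $V=v_1\cdots v_k$, write $X_V=X_{v_1}\cdots X_{v_k}$, with $X_\epsilon=I$. Using (2) once for each symbol of $V$ gives $F(VW)\equiv X_VF(W)\pmod{y^u}$. Hence

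$$R\,F(VW)\equiv R\,X_V\,F(W)\pmod{y^{u+1}}\qquad\text{for every row }R\text{ divisible by }y.\tag{3}$$

**Round $u$.** Define new matrices $X'_v$ one row at a time, taking the heads in the order $(\ast)$:

$$e_qX'_v=\begin{cases}
e_r&\text{for a pop }qv\xrightarrow{\epsilon}r,\\[3pt]
\displaystyle\sum_{qv\xrightarrow{a}rV}y\,m_a\,e_rX_V&\text{for a reader }qv,\\[3pt]
(e_rX'_w)\,X_U&\text{for a link }qv\xrightarrow{\epsilon}rwU.
\end{cases}\tag{4}$$

The row of a reader is divisible by $y$. By $(\ast)$, so is the row of a link.

We check, in the same order, that $e_qF(vW)\equiv e_qX'_vF(W)\pmod{y^{u+1}}$ for all $W$.

- For a pop, this is (1).
- For a reader, apply (3) to each term of (1), with $R=y\,m_ae_r$.
- For a link, use (1), then the claim for the earlier head $rw$, then (3) with $R=e_rX'_w$:
$$e_qF(vW)=e_rF(wUW)\equiv e_rX'_w\,F(UW)\equiv e_rX'_w\,X_U\,F(W).$$

So $X'$ satisfies (2) for $u+1$, and it still does after we drop the terms of degree above $u$. This completes the induction.

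**The cache.** The cache consists of the matrices $X_v$ obtained after rounds $0,\dots,n$. By (2) and $F(\epsilon)=I$,

$$F(W)\equiv X_W\pmod{y^{n+1}}\qquad\text{for every stack }W.\tag{5}$$

If $A$ cannot read $x_{1:t}$, then $p(\alpha\mid x_{1:t})=0$. Otherwise let $qW$ be the configuration it reaches. By determinism, $A$ accepts $x_{1:t}x'$ exactly when $qW\overset{x'}{\Rightarrow}r$ for some $r$, which is then unique. Writing $[y^j]$ for the coefficient of $y^j$, we get

$$p(\alpha\mid x_{1:t})=[y^{n-t}]\sum_{r\in Q}(X_W)_{qr}.$$

A vector and a matrix of truncated polynomials can be multiplied in $O(n^2|Q|^2)$ ring operations. A query takes at most $H$ such products. A round takes at most $h|\delta|$, so all rounds together cost $O(n^3|Q|^2h|\delta|)$. These are the bounds of SVB for this model. Only one coefficient is new in each round, and computing just that one lowers the construction cost to $O(n^2|Q|^2h|\delta|)$ ring operations (Appendix A.2).

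### 5.2 Hidden Markov model

Let the row vector $\pi$ be the distribution of the initial hidden state $z_0$. Each step moves to a new hidden state and emits a token from it. Take as weights the $Z\times Z$ matrices

$$m_a(z,z')=p(z'\mid z)\,p(a\mid z').$$

Summing over hidden paths gives $p(x)=\pi m_x\mathbf 1$, where $\mathbf 1$ is the all-ones column. Equations (1)–(5) hold in this ring of matrices. Summing over the accepted completions as before gives

$$p(\alpha\mid x_{1:t})=\frac{\pi\,m_{x_{1:t}}\;[y^{n-t}]\sum_{r}(X_W)_{qr}\,\mathbf 1}{\pi\,m_{x_{1:t}}\,\mathbf 1}.\tag{6}$$

The cache holds $(n+1)|Q|^2|Z|^2|\Gamma|$ numbers. A ring operation costs $O(|Z|^3)$, which gives the construction bound.

For a query, regard each $X_v$ as a matrix of order $|Q||Z|$. Apply the factors of $X_W$, from right to left, to the all-ones column. This costs $O(n^2|Q|^2|Z|^2H)$. The row $\pi m_{x_{1:t}}$ costs a further $O(n|Z|^2)$. This proves the theorem. ∎

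**Comparison of bounds.** By (5), our cache is the same as that of SVB, and its size and query bound are theirs. For its construction they print $O(n^3|Q|^2|Z|^2h|\delta|)$. Our bound is within this when $|Z|=O(n)$.

We do not claim the printed figure for larger $|Z|$, because it omits a factor $|Z|$. Their Algorithm 2 keeps one hidden-state index, while a cache entry has two. For example, take one token, $n=2$, and the rules $qv\xrightarrow{a}qw$ and $qw\xrightarrow{a}q$. The cache then contains the square of the HMM's transition matrix, so the printed figure would square any stochastic matrix in $O(|Z|^2)$ operations. With the factor restored, their bound is $n$ times ours.

### 5.3 $LR(k)$ grammars

As in SVB, grammars enter through a classical parsing theorem (Knuth, 1965; Hopcroft and Ullman, 1979, Chapter 10): *from an $LR(k)$ grammar $G$ and a new token $\#$, one can construct a DPDA that accepts exactly $L(G)\#$ by empty stack.*

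Let every hidden state emit $\#$ with probability $1/2$, and halve its other emission probabilities. Applied to this HMM at length $n+1$, the theorem computes

$$2^{-(n-t+1)}\,p\bigl(x_{1:n}\in L(G)\mid x_{1:t}\bigr).$$

Thus for every $LR(k)$ grammar, the satisfaction probability is computable in time polynomial in $n$, the size of the HMM and the size of the grammar's DPDA.

## 6 Examples

Both examples have one state, which we omit. Balanced parentheses followed by $\#$ are accepted from the stack $S$ by the rules

$$S\xrightarrow{(}BS,\qquad S\xrightarrow{\#}\epsilon,\qquad B\xrightarrow{(}BB,\qquad B\xrightarrow{)}\epsilon.$$

Give the opening and closing parentheses scalar weights $a$ and $b$. Then (4) reads $X'_B=ya\,X_B^2+yb$. Rounds 1, 3 and 5 add the terms $by$, $ab^2y^3$ and $2a^2b^3y^5$, with the expected Catalan coefficients.

The rules $v_0\xrightarrow{\epsilon}\epsilon$ and $v_i\xrightarrow{\epsilon}v_{i-1}v_{i-1}$, for $1\le i\le k$, take $2^{k+1}-1$ moves to remove $v_k$. Simply running the $\epsilon$-moves would therefore take exponential time. Step (a), applied $2k$ times, turns every head into a pop.

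## 7 Related work

Marzouk and de la Higuera (2022) compute the HMM probability of the length-$n$ words of an unambiguous grammar in Chomsky normal form, with the same $n^2|Z|^3$ dependence as ours. They note, without details, that prefix probabilities can be treated similarly. Since $LR(k)$ grammars are unambiguous, their work anticipates the tractability claim. Amarilli et al. (2025) give a short parsing argument for independent tokens. To reach the DPDA theorem by this route, one must convert the automaton to a grammar, prove the grammar unambiguous, normalize it while keeping it unambiguous, and account for the current stack. The usual proof of the conversion is itself the argument that cuts runs.

Butoi et al. (2022), following Lang (1974), work directly with weighted pushdown automata. They binarize the rules, remove nullary and unary transitions, and then use the unique splitting of a computation into smaller ones.

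The closest source of ideas is the algebraic theory of pushdown automata (Kuich and Salomaa, 1986; Ésik and Kuich, Chapter 3). It contains the use of one matrix per stack symbol, the multiplicative extension to stacks, and the fixed-point system behind (4). Esparza et al. (2005) use a system of the same kind for termination probabilities. These treatments show, by splitting runs, that the quantities of interest solve the system, and then identify them as its least solution. Gaining one degree per iteration is the classical way to solve algebraic systems (Chomsky and Schützenberger, 1963). Section 4 is a lighter version of the standard normal form in which $\epsilon$-moves only pop, used for instance by Jančar and Šíma (2021).

None of these ingredients is claimed as new. The contribution is to take (2), quantified over all stacks, as the invariant of the iteration, with links handled by the last line of (4). This removes both the splitting argument and the need to identify a fixed point. The decomposition $F(vW)=F(v)F(W)$, which occupies Appendices B and C of SVB, is never assumed. It follows from (5), since $n$ is arbitrary.

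## 8 Future areas of research

Because (6) is evaluated from the bottom of the stack upwards, each stack cell could store its partial product. A pushed symbol would then cost one matrix-vector product, whatever the stack height. We have not tested whether this is practical for large distilled HMMs. The mismatch between model tokens and grammar tokens, raised by SVB, is also not addressed here.

## References

A. Amarilli, M. Monet, P. Raphaël and S. Salvati. On the complexity of language membership for probabilistic words. arXiv:2510.08127, 2025.

A. Butoi, B. DuSell, T. Vieira, R. Cotterell and D. Chiang. Algorithms for weighted pushdown automata. arXiv:2210.06884, 2022.

N. Chomsky and M. P. Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*. North-Holland, 1963.

Z. Ésik and W. Kuich. *Modern Automata Theory*. dmg.tuwien.ac.at/kuich/mat.pdf.

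J. Esparza, A. Kučera and R. Mayr. Model checking probabilistic pushdown automata. arXiv:cs/0508003, 2005.

J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

P. Jančar and J. Šíma. Simplest non-regular deterministic context-free language. arXiv:2102.10416, 2021.

D. E. Knuth. On the translation of languages from left to right. *Information and Control*, 8(6):607–639, 1965.

W. Kuich and A. Salomaa. *Semirings, Automata, Languages*. Springer, 1986.

B. Lang. Deterministic techniques for efficient non-deterministic parsers. In *ICALP*, 1974.

R. Marzouk and C. de la Higuera. Marginal inference queries in hidden Markov models under context-free grammar constraints. arXiv:2206.12862, 2022.

M. Scribner, A. Vergari and V. Belle. Tractable hierarchical control of autoregressive language models. arXiv:2607.20483, 2026.

H. Zhang, M. Dang, N. Peng and G. Van den Broeck. Tractable control for autoregressive language generation. arXiv:2304.07438, 2023.

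H. Zhang, P.-N. Kung, M. Yoshida, G. Van den Broeck and N. Peng. Adaptable logical control for large language models. arXiv:2406.13892, 2024.

## Appendix A: Algorithms

Direct implementations of Sections 4 and 5 already take polynomial time. This appendix is needed only for the sharper bound in item 2 of the theorem.

### A.1 Ordering the heads

Call `visit` on each head that is still unmarked.

```
visit(qv):
    mark qv open
    while qv is a link, with rule qv -> rwU:
        if rw is unmarked: visit(rw)
        if rw is open: delete the rule of qv                 (step b)
        else if rw is a pop rw -> s: set the rule qv -> sU   (step a)
        else: leave the loop
    mark qv closed and append it to the list
```

The open heads form a chain of links ending at $qv$, so a link to an open head lies on a cycle. Closed heads never change, so the list satisfies $(\ast)$. Each pass through the loop shortens a rule, deletes it, or exits. The total time is $O(|Q||\Gamma|+h|\delta|)$, which is within item 2.

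### A.2 Building the cache

Evaluate the products in (4) from left to right. In round $u$, the partial products satisfy

$$y\,m_ae_rX_P\equiv y\,m_ae_rF(P),\qquad e_rX'_wX_P\equiv e_rX'_wF(P)\equiv e_rF(wP)\pmod{y^{u+1}},$$

where $P$ is a prefix of $V$ or of $U$, respectively. This follows from (3) with $W=\epsilon$ and from the invariant for $X'$.

The right-hand sides do not depend on $u$. If we keep the partial products from one round to the next, only their coefficient of $y^u$ has to be computed. This takes $O(n|Q|^2)$ ring operations for each of the $O(h|\delta|)$ partial products. The $n+1$ rounds therefore take $O(n^2|Q|^2h|\delta|)$ ring operations. The partial products occupy $O(n|Q|h|\delta|)$ ring elements and are discarded at the end.

## Appendix B: Sizes of stacks and numbers

By $(\ast)$, the automaton handles each token by making some pops, then following distinct links, and then making one reading move or halting. It thus pushes at most $h|\delta|$ symbols per token, and each pop removes one symbol. Reading $x_{1:t}$ takes $O(1+th|\delta|)$ moves and leaves a stack of height at most $1+th|\delta|$.

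The configuration just after each token is the same as in the original automaton. Step (a) only merges $\epsilon$-moves, and step (b) only affects runs that never read again.

Suppose that the HMM parameters are rational, with common denominator $D$. In every polynomial computed, each entry of the coefficient of $y^j$ is an integer multiple of $D^{-2j}$. By (5) and Appendix A.2, it is also a probability. All terms are nonnegative, so the partial sums lie in $[0,1]$ too. The numerator and denominator of (6) are probabilities and integer multiples of $D^{-2n-1}$. Every number therefore has $O(n\log(2D))$ bits, and the exact computation takes polynomial time in the bit model.
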